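# The Computational Price of Confidence in Sparse Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** For heavy-tailed data, estimators of the median-of-means type achieve the error bounds of the Gaussian case at exponentially high confidence. For a dense mean this can be done in polynomial time, but for sparse parameters the best efficient accuracy has been unknown. We determine it under a fourth moment condition. Given $n$ observations with a $k$-sparse mean, we construct a polynomial-time estimator whose squared error, with failure probability of order $e^{-L}$, is
$$\frac{k+L}{n}+\frac{kL}{n^{3/2}}$$
up to logarithmic factors. Under the bipartite planted clique conjecture, no efficient estimator improves this by a polynomial factor once the dimension is polynomially larger than $k^2$. The lower bound uses i.i.d. data with no contamination and any fixed number of bounded moments. The Gaussian rate is therefore efficiently attainable exactly when $\min(k,L)$ is at most about $\sqrt n$. We prove the same threshold for sparse linear regression. When only the variance is bounded, we show that a gap persists at every polynomial sample size.

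## 1 Introduction

Large data sets often combine many features with heavy tails. Sparsity handles the first difficulty, and aggregating subsets of the data by a median handles the second. For a dense mean with bounded covariance, Lugosi and Mendelson [17] show that a suitable median matches the Gaussian error bound at a prescribed failure probability $e^{-L}$. Hopkins [13] and Cherapanamjeri et al. [5] do so in polynomial time. Cherapanamjeri et al. [6] ask whether other problems force a tradeoff between running time and accuracy at high confidence. Their evidence concerns a subproblem that arises within median-of-means algorithms. We answer this question for sparse means and sparse regression, with lower bounds that apply to all efficient algorithms.

For a $k$-sparse mean in $\mathbb R^d$, the optimal squared error is of order $\{k\log(ed/k)+L\}/n$, which we call the *Gaussian rate*. It is attained by estimators that are not known to be efficiently computable [9, 21], and there are related results for regression [15, 18]. The coordinatewise median of subset means is fast, but its bound $k(\log d+L)/n$ multiplies sparsity by confidence. The closest work is that of Diakonikolas, Kane, Lee and Pensia [10]. With bounded covariance and bounded fourth moments of the coordinates, they obtain $(k^2\log d+L)/n$ in polynomial time. The term $k^2$ reflects lower bounds for contaminated data [4, 12], which do not say what is possible for a clean sample.

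We show that the correct efficient rate lies strictly below these guarantees, and sometimes strictly above the Gaussian rate. Our estimator reweights the observations using the semidefinite relaxation of [1, 8], after clipping them as in [10]. The improvement comes from showing that only $O(L)$ observations need to be discarded, however large $k$ is. For the lower bound, we show that an estimator with failure probability $e^{-L}$ must tolerate nearly $L$ random outliers, because they could be rare draws from a clean distribution. We then produce hard outliers by a variant of the reduction of Brennan and Bresler [4]. The opposite implication, from robustness to confidence, is studied in [7, 11].

Section 2 describes the estimator and Section 3 states the guarantees and lower bounds. Section 4 compares the rates, and Section 5 discusses what remains open. The appendices contain the proofs.

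## 2 Estimation framework

Let $X_1,\dots,X_n$ be independent copies of $X\in\mathbb R^d$ with mean $\mu$. Write $\ell=\log(ed)$ and $\ell_k=\log(ed/k)$. The map $H_k$ keeps the $k$ entries of a vector that are largest in magnitude and sets the others to zero. Put $\|u\|_{2,k}=\|H_k(u)\|_2$, which is the maximum of $\langle u,v\rangle$ over $k$-sparse unit vectors $v$.

A few observations can move the sample mean far in a sparse direction only by inflating the sample variance in that direction. We bound all these variances at once by the relaxation
$$\Phi(A)=\max\Big\{\langle M,A\rangle:\ M\succeq0,\ \operatorname{tr}M\le1,\ \sum_{j,l}|M_{jl}|\le k\Big\}.$$
Algorithm 1 removes a total weight of at most $4L$ so as to make this bound small. Its parameters $\sigma,\kappa,p$ are the moment bounds of Section 3.

**Algorithm 1**

1. Split the data into two halves of size $n'=\lfloor n/2\rfloor$.
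2. Divide the first half into $\lceil8(L+\ell)\rceil$ equal subsets, dropping any remainder. Let $c$ be the coordinatewise median of the subset means.
3. Set $\tau=\kappa\sigma(n'/\ell)^{1/p}$. In the second half, clip each coordinate $j$ to $[c_j-\tau,c_j+\tau]$. Call the resulting vectors $Z_1,\dots,Z_{n'}$.
4. Start from $\theta=c$ and repeat $\lceil\log_2n\rceil$ times:
   - Over $w\in[0,1]^{n'}$ with $\sum_i(1-w_i)\le4L$, minimize, to additive accuracy $\sigma^2$,
   $$\Phi\Big(\frac1{n'}\sum_iw_i(Z_i-\theta)(Z_i-\theta)^T\Big).$$
   - Replace $\theta$ by $\theta+\frac1{n'}\sum_iw_i(Z_i-\theta)$.
5. Return $\theta$ and $\hat\mu=H_k(\theta)$.

By duality, each minimization is a semidefinite program, so the algorithm runs in polynomial time.

We also consider the linear model $y=\langle\beta,x\rangle+\xi$ with $k$-sparse $\beta$. Following [16], we run iterative hard thresholding with an estimated gradient. Each gradient is obtained by applying Algorithm 1 to a fresh subset of the data. The schedule is given in Appendix A.

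## 3 Theory

Throughout, $L\ge1$ and $\kappa\ge1$. We use the following conditions, whose parameters are known to the estimator.

**A.1 Bounded covariance.** $\operatorname{Cov}(X)\preceq\sigma^2I$.

**A.2 Coordinate moments.** For some $p\in[2,4]$, $E|X_j-\mu_j|^p\le(\kappa\sigma)^p$ for every coordinate $j$.

**A.3 (Regression) Conditions on $x$, $\xi$ and $\beta$.**
- $E\,xx^T\succeq I$, and $\|\langle v,x\rangle\|_{L^8}\le\kappa$ for every unit vector $v$.
- $E\,x\xi=0$ and $\|\xi\|_{L^8}\le\sigma$.
- $\beta$ is $k$-sparse and $\|\beta\|_2\le\rho\sigma$, where $\rho\ge1$.

**A.4 (Lower bounds) The bipartite planted clique conjecture [4].** Let $N$ and $d$ be polynomially related, and let $K\le N^{1/2-\iota}$ and $k\le d^{1/2-\iota}$ for a fixed $\iota>0$. No randomized polynomial-time test distinguishes the following with both error probabilities tending to zero:
- a uniformly random matrix in $\{0,1\}^{N\times d}$;
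- such a matrix with a uniformly chosen $K\times k$ submatrix set to ones.

A.1 and A.2 with $p=4$ are the assumptions of [10]. Low-degree and statistical query evidence for A.4 is given in [4].

**Theorem 1 (Mean).** *There is an absolute constant $C$ such that, under A.1 and A.2 and for $n\ge C(L+\ell)$, with probability at least $1-4e^{-L}$,*
$$\|\theta-\mu\|_{2,k}^2\le C\sigma^2\bigg\{\frac{k\ell_k+L}{n}+\kappa^2\Big(\frac{\ell}{n}\Big)^{1-2/p}\,\frac{k(L+\ell)}{n}\bigg\}.$$
*If $\mu$ is $k$-sparse, the same bound holds for $\|\hat\mu-\mu\|_2^2$.*

For $p=4$, this is the Gaussian rate up to an absolute constant whenever $n\ge\kappa^4\ell\,\{\ell+\min(k,L)\}^2$.

**Theorem 2 (Regression).** *Assume A.3 and put*
$$r_*^2=\frac{k\ell_k+L}{n}+\frac{k(L+\ell)\sqrt\ell}{n^{3/2}}.$$
*There is a polynomial-time estimator $\hat\beta$ and a constant $C$ depending only on $\kappa$ such that, if $Cr_*\log^2(e\rho n)\le1$, then $\|\hat\beta-\beta\|_2\le C\sigma r_*$ with probability at least $1-4e^{-L}$.*

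For the lower bounds, fix $a,b\in(0,1)$ and $\gamma>2a$, and take
$$k=\lfloor n^a\rfloor,\qquad L=n^b,\qquad d=\lfloor n^\gamma\rfloor.\tag{1}$$
An estimator *attains* $e_n$ on a class if, for all large $n$ and every law in the class, its squared $\ell_2$ error is at most $e_n$ with probability at least $1-4e^{-L}$. It may be randomized and may depend on $n,d,k,L$. An *efficient* estimator reads its input to polynomially many bits and runs in polynomial time.

For any $p\ge2$, let $\mathcal P_p$ consist of the laws with a $k$-sparse mean and $E|\langle v,X-\mu\rangle|^p\le1$ for all unit $v$. These laws satisfy A.1 and A.2 with $\sigma=\kappa=1$ and exponent $\min(p,4)$.

**Theorem 3 (Mean, lower bound).** *Assume A.4 and (1), and fix $\nu>0$.*

*(i) If $b\ge1/2$, then for every fixed $p\ge2$, no efficient estimator attains $n^{-\nu}\,kL/n^{3/2}$ on $\mathcal P_p$.*

*(ii) If $a/2<b<2a$ and $a+b<3/2$, then no efficient estimator attains $n^{-\nu}\,(kL)^{2/3}/n$ on $\mathcal P_2$.*

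**Theorem 4 (Regression, lower bound).** *Assume A.4 and (1) with $b\ge1/2$, and fix $\nu>0$. No efficient estimator attains $n^{-\nu}\min\{1,kL/n^{3/2}\}$ on the models satisfying A.3 with $\kappa=\sigma=6$ and $\rho=1$. This holds even when $\xi$ is symmetric and independent of $x$.*

A squared error of order $(k+L)/n$ is unavoidable already for Gaussian data, and $kL/n^{3/2}\le k/n$ when $b\le1/2$. Theorems 1 and 3 thus identify the best efficient rate on $\mathcal P_p$, for every $p\ge4$ and every scaling (1), as
$$n^{\max\{a-1,\ b-1,\ a+b-3/2\}+o(1)}.$$
Theorems 2 and 4 give the same exponent for regression whenever it is negative. There too the last term is computational. Using the inefficient estimators of [9, 21] in the proof of Theorem 2 removes it.

## 4 Comparison of rates

The table lists squared errors under fourth moments, ignoring logarithms. To make the comparison fair, we first sharpen the bound of [10]. Running their estimator at sparsity $k_0\approx\min(k,\sqrt L)$ and using $\|u\|_{2,k}^2\le(k/k_0)\|u\|_{2,k_0}^2$ gives $(k\sqrt L+L)/n$.

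| $k$ | $L$ | Coordinatewise median | From [10] | Theorem 1 | Gaussian rate |
|---|---|---|---|---|---|
| $n^{1/2}$ | $n^{1/2}$ | $1$ | $n^{-1/4}$ | $n^{-1/2}$ | $n^{-1/2}$ |
| $n^{3/4}$ | $n^{1/2}$ | $n^{1/4}$ | $1$ | $n^{-1/4}$ | $n^{-1/4}$ |
| $n^{1/2}$ | $n^{3/4}$ | $n^{1/4}$ | $n^{-1/8}$ | $n^{-1/4}$ | $n^{-1/4}$ |
| $n^{2/3}$ | $n^{2/3}$ | $n^{1/3}$ | $1$ | $n^{-1/6}$ | $n^{-1/3}$ |
| $n^{4/5}$ | $n^{4/5}$ | $n^{3/5}$ | $n^{1/5}$ | $n^{1/10}$ | $n^{-1/5}$ |

In the first three rows Algorithm 1 reaches the Gaussian rate. In the last two, Theorem 3 shows that the remaining gap cannot be closed under A.4. In the last row, unrestricted estimators are consistent at the required confidence and efficient ones are not.

## 5 Discussion and conclusion

We have determined, up to subpolynomial factors, the accuracy that polynomial time allows for sparse estimation at high confidence under fourth moments. The upper bounds are unconditional. The lower bounds rest on A.4 and require $k$ to be polynomially smaller than $\sqrt d$.

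The number of moments changes the role of the sample size. With four moments, the gap disappears once $n$ exceeds about $\min(k,L)^2$. With two moments it does not: for $L=k$, Theorem 3(ii) gives about $k^{4/3}/n$ against the Gaussian rate $k/n$, however large a power of $k$ the sample size is. For $p<4$ our upper and lower bounds do not match, and the exact efficient rate in that range remains open.

## Appendix A: Proof of Theorem 1 and Theorem 2

For Theorem 1 we take $\sigma=1$ and write $n$ for $n'$, which affects only constants. The constant $C$ may change from line to line. Define
$$\Delta=\frac{\tau^2\ell}{n}=\kappa^2\Big(\frac\ell n\Big)^{1-2/p},\quad \Lambda=1+k\Delta,\quad r^2=\frac{k\ell_k+k\Delta\ell+\Lambda L}{n},\quad R=\sqrt{\frac{\Lambda n}{L}}.$$
Thus $r^2$ is the expression in braces in Theorem 1. Since $\tau\ge1$, we have $r^2/\Lambda\le\tau^{-2}+(\ell+L)/n\le2$. Hence
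$$\frac\Lambda R=\frac{RL}{n}=\sqrt{\frac{\Lambda L}{n}}\le r,\qquad \frac rR\le\sqrt{\frac{2L}{n}}.\tag{2}$$

The function $\Phi$ is sublinear and monotone in the semidefinite order. For a symmetric matrix $A$, a $k$-sparse unit vector $v$ and any vector $u$,
$$v^TAv\le\Phi(A)\le\min\{\|A\|_{op},\,k\max_{j,l}|A_{jl}|\},\qquad\Phi(uu^T)\le4\|u\|_{2,k}^2.\tag{3}$$
For the last bound, write $u=u_1+u_2$ with $u_1=H_k(u)$. Then use $uu^T\preceq2u_1u_1^T+2u_2u_2^T$ and $k\|u_2\|_\infty^2\le\|u\|_{2,k}^2$.

In Step 2, each subset has at least 16 observations if the constant in $n\ge C(L+\ell)$ is large. By Chebyshev's inequality, coordinate $j$ of a subset mean is within $1/2$ of $\mu_j$ with probability at least $3/4$. Hoeffding's inequality and a union bound then give $\|c-\mu\|_\infty\le1/2$, except with probability $de^{-L-\ell}\le e^{-L}$.

We condition on such a $c$ and put $m=EZ_i$ and $U_i=Z_i-m$. The theorems follow from four lemmas.

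**Lemma 1 (Clipping).** *We have $\|m-\mu\|_{2,k}\le8r$ and $\Phi(E\,UU^T)\le8\Lambda$. Moreover,*
$$E\,\Phi\Big(\frac1n\sum_iU_iU_i^T\Big)\le C\Lambda,\qquad E\Big\|\frac1n\sum_iU_i\Big\|_{2,k}\le Cr.$$

**Lemma 2 (High confidence).** *Let $\varphi$ denote clipping to $[-R,R]$. With probability at least $1-3e^{-L}$, both of the following hold.*

*(a) Some index set $\mathcal I$ that omits at most $4L$ observations satisfies $\Phi(\frac1n\sum_{i\in\mathcal I}U_iU_i^T)\le C\Lambda$.*

*(b) For every $k$-sparse unit vector $v$,*
$$\Big|\frac1n\sum_i\varphi(\langle v,U_i\rangle)\Big|\le Cr,\qquad\frac1n\#\{i:|\langle v,U_i\rangle|>R\}\le\frac{Cr}{R}.$$

**Lemma 3 (One iteration).** *On the event of Lemma 2, an iteration of Step 4 started at any $\theta$ produces $\theta'$ with*
$$\|\theta'-m\|_{2,k}\le Cr+\tfrac12\|\theta-m\|_{2,k}.$$

**Lemma 4 (Thresholding; cf. [14]).** *If $\beta$ is $k$-sparse and $k'\ge k$, then every $z\in\mathbb R^d$ satisfies*
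$$\|H_{k'}(z)-\beta\|_2\le\big(1+\sqrt{k/k'}\big)\|z-\beta\|_{2,k+k'}.$$

### Proof of Lemma 1

The interval $[c_j-\tau,c_j+\tau]$ contains $[\mu_j-\tau/2,\mu_j+\tau/2]$. Writing $F=X-Z$, we therefore have
$$|Z_j-\mu_j|\le|X_j-\mu_j|,\qquad|F_j|\le|X_j-\mu_j|\,1\{|X_j-\mu_j|\ge\tau/2\}.$$
Because $(\kappa/\tau)^p=\ell/n$, A.2 gives
$$E|F_j|\le8\tau\ell/n=8\sqrt{\Delta\ell/n},\qquad EF_j^2\le4\Delta.$$
The first inequality yields $\|m-\mu\|_{2,k}\le8r$. Next,
$$E\,UU^T\preceq E(Z-\mu)(Z-\mu)^T\preceq2I+2E\,FF^T.$$
The entries of $E\,FF^T$ are at most $4\Delta$ in magnitude, so (3) gives $\Phi(E\,UU^T)\le2+8k\Delta\le8\Lambda$.

Each coordinate $W$ of $U$ satisfies $|W|\le2\tau$, $EW^2\le1$ and $\|W\|_{L^p}\le2\kappa$. Hence
$$EW^4\le(2\tau)^{4-p}(2\kappa)^p=16\tau^4\ell/n.$$
A product of two coordinates is thus bounded by $4\tau^2$ and has variance at most $16\tau^4\ell/n$. Apply Bernstein's inequality [2] to the $d^2$ entries of $\frac1n\sum_iU_iU_i^T-E\,UU^T$, take a union bound and integrate. Their expected maximum magnitude is at most
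$$C\Big(\sqrt{\frac{\tau^4\ell}{n}\cdot\frac\ell n}+\frac{\tau^2\ell}{n}\Big)\le C\Delta.$$
Sublinearity and (3) prove the third claim.

Finally, let $\bar U=\frac1n\sum_iU_i$. Bernstein's inequality gives $\|\bar U_j\|_{L^q}\le C(\sqrt{q/n}+\tau q/n)$ for $q\ge2$. Take $q=2\ell_k$ and use $\|u\|_{2,k}\le k^{1/2-1/q}\|u\|_q$. Then
$$E\|\bar U\|_{2,k}\le C\sqrt k\,(d/k)^{1/q}\big(\sqrt{\ell_k/n}+\tau\ell/n\big)\le Cr.\qquad\square$$

### Proof of Lemma 2

*Part (a).* We use Talagrand's two-point inequality [22, Theorem 3.1.1]. Let $P$ be a product probability on $\Omega^n$ and let $\mathcal A\subset\Omega^n$. Define
$$f(u)=\min_{u',u''\in\mathcal A}\#\{i:u_i\notin\{u_i',u_i''\}\}.$$
The inequality states that $P(f\ge h)\le2^{-h}P(\mathcal A)^{-2}$.

Take $\Omega=[-2\tau,2\tau]^d$, and let $\mathcal A$ be the compact set of samples with $\Phi(\frac1n\sum_iu_iu_i^T)\le2C\Lambda$. By Lemma 1 and Markov's inequality, $P(\mathcal A)\ge1/2$. So, except with probability $4\cdot2^{-4L}\le e^{-L}$, there are $u',u''\in\mathcal A$ such that $\mathcal I=\{i:U_i\in\{u_i',u_i''\}\}$ omits at most $4L$ indices. Then
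$$\sum_{i\in\mathcal I}U_iU_i^T\preceq\sum_iu_i'u_i'^T+\sum_iu_i''u_i''^T,$$
and (a) follows from the monotonicity and sublinearity of $\Phi$.

*Part (b).* This step follows the analysis of clipped sums in [19]. Put
$$\chi(t)=\min\{R,\,2(|t|-R/2)_+\},$$
so that $\chi(t)\ge R\,1\{|t|>R\}$. Let $g$ be $\varphi$ or $\chi$. In both cases $g$ is 2-Lipschitz, $g(0)=0$ and $|g|\le R$.

By Lemma 1, $\langle v,U\rangle$ has mean zero and variance at most $8\Lambda$. Since $|\varphi(t)-t|\le t^2/R$ and $\chi(t)\le4t^2/R$,
$$|Eg(\langle v,U\rangle)|\le32\Lambda/R\le32r,\qquad\operatorname{Var}g(\langle v,U\rangle)\le32\Lambda.$$
Define
$$\Xi=\sup_v\Big|\frac1n\sum_ig(\langle v,U_i\rangle)-Eg(\langle v,U\rangle)\Big|,$$
where $v$ ranges over $k$-sparse unit vectors. Symmetrization, contraction and desymmetrization [2] give $E\Xi\le CE\|\bar U\|_{2,k}\le Cr$.

For functions bounded by $R$ with variance at most $s^2$, Bousquet's inequality [3] gives
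$$\Xi\le2E\Xi+C\big(s\sqrt{L/n}+RL/n\big)$$
except with probability $e^{-L}$. By (2), the right side is at most $Cr$. Applying this to both choices of $g$ proves (b). $\square$

### Proof of Lemma 3

Let $D=\|\theta-m\|_{2,k}$. The indicator of $\mathcal I$ is a feasible weight vector. We have
$$(Z_i-\theta)(Z_i-\theta)^T\preceq2U_iU_i^T+2(m-\theta)(m-\theta)^T,$$
so by (3) its objective value is at most $C\Lambda+8D^2$. The weights $w$ found by the algorithm do as well, up to an additive $1\le\Lambda$.

Fix a $k$-sparse unit vector $v$ and put $t_i=\langle v,U_i\rangle=\langle v,Z_i-\theta\rangle+\langle v,\theta-m\rangle$. By (3),
$$\frac1n\sum_iw_it_i^2\le C(\Lambda+D^2).$$
Now decompose
$$\frac1n\sum_iw_it_i=\frac1n\sum_i\varphi(t_i)-\frac1n\sum_i(1-w_i)\varphi(t_i)+\frac1n\sum_iw_i\{t_i-\varphi(t_i)\}.$$
In magnitude, the first term is at most $Cr$ and the second is at most $4LR/n\le4r$. The third involves only indices with $|t_i|>R$. By Cauchy–Schwarz, Lemma 2(b) and (2), it is at most
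$$C\sqrt{(\Lambda+D^2)\,r/R}\le Cr+C(L/n)^{1/4}D.$$
The update satisfies
$$\theta'-m=\frac1n\sum_iw_iU_i+\Big(1-\frac1n\sum_iw_i\Big)(\theta-m).$$
Taking the maximum over $v$ gives
$$\|\theta'-m\|_{2,k}\le Cr+\{C(L/n)^{1/4}+4L/n\}D.$$
The coefficient of $D$ is at most $1/2$ once $n/L$ exceeds an absolute constant. $\square$

### Proof of Lemma 4

The claim is immediate if $k'\ge d$. Otherwise let $S$ be the support of $\beta$, and let $S'$ be the set of $k'$ retained coordinates. Then
$$H_{k'}(z)-\beta=(z-\beta)_{S\cup S'}-z_{S\setminus S'}.$$
Each entry of $z$ on $S\setminus S'$ is no larger in magnitude than each entry on $S'\setminus S$. Also, $|S\setminus S'|\le(k/k')|S'\setminus S|$. Hence
$$\|z_{S\setminus S'}\|_2^2\le(k/k')\,\|(z-\beta)_{S'\setminus S}\|_2^2,$$
and the triangle inequality completes the proof. $\square$

### Proof of Theorem 1

The event for $c$ and the event of Lemma 2 hold together with probability at least $1-4e^{-L}$. Initially $\|c-m\|_{2,k}\le\sqrt k/2+8r\le(\sqrt n+8)r$. After at least $\log_2n$ iterations, Lemma 3 gives $\|\theta-m\|_{2,k}\le Cr$. Lemma 1 then gives $\|\theta-\mu\|_{2,k}\le Cr$. If $\mu$ is $k$-sparse, Lemma 4 with $k'=k$ gives $\|\hat\mu-\mu\|_2\le2\sqrt2\,\|\theta-\mu\|_{2,k}$. $\square$

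### Proof of Theorem 2

In this proof constants may depend on $\kappa$. Set
$$h=\kappa^{-2},\qquad k'=\lceil16k/h^2\rceil,\qquad T=\lceil(2/h)\log(e\rho n)\rceil.$$
Index the steps backwards by $j=T,\dots,1$. Step $j$ uses its own subset of $\lfloor n/(2j^2)\rfloor$ observations and the confidence parameter $L+j$. The subset sizes sum to at most $n$, and the failure probabilities sum to at most $4e^{-L}$.

Since $r_*^2\ge(L+\ell)/n$, the assumption on $r_*$ makes every subset large enough for Theorem 1. With $p=4$ and unit moment parameters, the error bound of Theorem 1 at step $j$ is at most $Cj^2r_*$.

Start from $\beta_T=0$ and $D_T=\rho\sigma$. Condition on the earlier steps, and suppose that $\|\beta_j-\beta\|_2\le D_j$. The vector $g=x(y-\langle\beta_j,x\rangle)$ has mean $\Sigma(\beta-\beta_j)$, where $\Sigma=E\,xx^T$. By Hölder's inequality, every unit $v$ satisfies
$$\|\langle v,g-Eg\rangle\|_{L^4}\le2\kappa(\sigma+\kappa D_j).$$
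Thus $g$ satisfies A.1 and A.2 with this scale, with $p=4$ and with $1$ in place of $\kappa$. Algorithm 1 returns a vector $\theta_j$ with
$$\|\theta_j-Eg\|_{2,k+k'}\le\sqrt{1+k'/k}\;\|\theta_j-Eg\|_{2,k}\le Cj^2r_*(\sigma+D_j).$$

Set $\beta_{j-1}=H_{k'}(\beta_j+h\theta_j)$. Since $0\preceq I-h\Sigma\preceq(1-h)I$, Lemma 4 gives
$$\begin{aligned}\|\beta_{j-1}-\beta\|_2&\le(1+h/4)(1-h)D_j+Cj^2r_*(\sigma+D_j)\\&\le(1-h/2)D_j+C\sigma j^2r_*=:D_{j-1}.\end{aligned}$$
The second line uses $CT^2r_*\le h/4$, which follows from the assumption on $r_*$. The numbers $D_j$ are deterministic, so the algorithm can compute them. Unrolling the recursion,
$$D_0\le\frac\sigma n+C\sigma r_*\sum_{j\ge1}j^2(1-h/2)^{j-1}\le C\sigma r_*.$$
Take $\hat\beta=\beta_0$. $\square$

## Appendix B: Proof of Theorem 3 and Theorem 4

We may assume $\nu<1/2$, and $n$ is large throughout. We call the two cases of A.4 *null* and *planted*, and write $S$ for the set of planted columns. Two lemmas are needed. The first combines the Gaussian conversion of [20] with a random version of the rotations in [4].

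**Lemma 5 (Reduction).** *Let $d$ be polynomial in $N$, and suppose that*
$$0<\varepsilon\le\frac12,\qquad\frac{\varepsilon N}{K}\ge\log N,\qquad0<u\le\sqrt{\frac{\varepsilon K}{N\log^4N}}.$$
*There is a randomized polynomial-time map from $\{0,1\}^{N\times d}$ to $N$ vectors in $\mathbb R^d$ whose output is within $o(1)$ in total variation of an i.i.d. sample from the following law.*

- *In the null case, the law is $\mathcal N(0,I)$.*
- *In the planted case, given the planted rows and columns, it is the law of*
$$G+u(1-J/\varepsilon)1_S,\tag{4}$$
*where $G\sim\mathcal N(0,I)$ and $J\sim\mathrm{Bin}(K,\varepsilon/K)$ are independent.*

**Lemma 6 (Confidence implies tolerance of outliers).** *Let $Q=(1-\alpha)Q_0+\alpha Q_1$ be a mixture of probability laws, with $\alpha\le\varepsilon\le1/2$. Suppose that a law $P$ satisfies $P\ge(1-\varepsilon)Q_0+\eta Q_1$ as measures, where $0<\eta\le1$. Then every event $\mathcal E$, possibly involving independent randomness, satisfies*
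$$Q^n(\mathcal E)\le e^{-\varepsilon n/3}+(e/\eta)^{2\varepsilon n}P^n(\mathcal E).$$

We use Lemma 6 in the following form:
$$\varepsilon n\asymp\frac{L}{\log^2n},\quad\eta\ge n^{-O(1)},\quad P^n(\mathcal E)\le4e^{-L}\quad\Longrightarrow\quad Q^n(\mathcal E)\to0.\tag{5}$$

### Proof of Lemma 5

Let $\lambda=1/\log N$, and let $f_0$ and $f_\lambda$ be the densities of $\mathcal N(0,1)$ and $\mathcal N(\lambda,1)$. Independently for each entry of the input, replace a one by a draw from $f_\lambda$. Replace a zero by a draw from the density proportional to $(2f_0-f_\lambda)_+$. The latter is sampled by rejection from $f_0$, with acceptance probability at least $1/2$. Stopping after $N$ attempts has a negligible effect.

The inequality $f_\lambda(z)>2f_0(z)$ requires $z>(\log2)/\lambda$. Hence $\int(f_\lambda-2f_0)_+=e^{-\Omega(\log^2N)}$, and a fair bit is mapped to within this order of $f_0$ in total variation. Up to total variation $o(1)$, the resulting matrix $Y$ has independent standard normal entries, plus $\lambda1_{\mathcal R}1_S^T$ in the planted case. Here $\mathcal R$ is the set of planted rows.

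Put $q=\varepsilon/K$. Draw an $N\times N$ matrix $B$ of independent Bernoulli$(q)$ entries, and set
$$M=\frac{u}{\lambda\varepsilon}\,(q11^T-B).$$
The matrix Bernstein inequality [23] gives
$$P(\|B-q11^T\|_{op}\ge t)\le2N\exp\Big\{-\frac{t^2}{2(qN+t/3)}\Big\}.$$
Since $qN\ge\log N$, this norm is $O(\sqrt{qN\log N})$ with probability $1-o(1)$. Also $(u/\lambda\varepsilon)^2\le1/(qN\log^2N)$. Thus $\|M\|_{op}\le1/2$ with probability $1-o(1)$.

On that event, output the rows of $MY+(I-MM^T)^{1/2}G'$, where $G'$ is a fresh standard normal matrix. Given $M$, this is a standard normal matrix, plus $\lambda M1_{\mathcal R}1_S^T$ in the planted case. Entry $i$ of $\lambda M1_{\mathcal R}$ equals $u(1-J_i/\varepsilon)$, where $J_i=\sum_{j\in\mathcal R}B_{ij}$. The $J_i$ are independent $\mathrm{Bin}(K,q)$ variables, which proves (4). $\square$

Finite precision suffices for all the reductions here, as in [20]. Each output entry is either exactly zero or has a polynomially bounded density. Computing it to $O(\log n)$ more bits than the estimator reads therefore gives the correct rounded input with probability $1-o(1)$.

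### Proof of Lemma 6

For $A\subset\{1,\dots,n\}$, let $Q_A$ be the product law with factor $Q_1$ on $A$ and $Q_0$ elsewhere. Then
$$Q^n=\sum_A\alpha^{|A|}(1-\alpha)^{n-|A|}Q_A,\qquad P^n\ge\sum_A\eta^{|A|}(1-\varepsilon)^{n-|A|}Q_A.$$
By Chernoff's inequality, the sets with $|A|>2\varepsilon n$ have total weight at most $e^{-\varepsilon n/3}$ in the first sum. For every other set, the ratio of its two coefficients is at most
$$\eta^{-2\varepsilon n}(1-\varepsilon)^{-n}\le(e/\eta)^{2\varepsilon n}.\qquad\square$$

### Proof of Theorem 3

The laws constructed below belong to $\mathcal P_p$ after division by a constant that depends only on $p$. We leave this rescaling implicit, since it changes the error by a constant factor.

***Part (i).*** Suppose that an efficient estimator attains $e_n=n^{-\nu}kL/n^{3/2}$. Apply Lemma 5 with
$$N=n,\qquad K=\lfloor n^{(1-\nu)/2}\rfloor,\qquad\varepsilon=\frac{L}{n\log^2n},\tag{6}$$
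and with the largest permitted $u$. Because $L\ge\sqrt n$, the hypotheses of the lemma hold and $K/\varepsilon\le n$. Moreover,
$$ku^2=\frac{kLK}{n^2\log^6n},\qquad\text{so that}\qquad e_n=o(ku^2).$$

Let $Q$ be the law (4). Write $Q=(1-\alpha)Q_0+\alpha Q_1$ according to whether $J=0$ or $J\ge1$. Then $\alpha\le EJ=\varepsilon$ and $Q_0=\mathcal N(u1_S,I)$. Define the clean law
$$P=(1-\eta)Q_0+\eta Q_1,\qquad\eta=n^{-2p}.$$
Its mean is $u\{1-\eta E(J\mid J\ge1)/\varepsilon\}1_S$. This vector is $k$-sparse and has norm at least $u\sqrt k/2$. For every unit $v$,
$$\|\langle v,X-u1_S\rangle\|_{L^p(P)}\le\sqrt p+\eta^{1/p}u\sqrt k\,K/\varepsilon\le\sqrt p+1.$$
Centering at the mean at most doubles this bound, so the guarantee of the estimator applies to $P$.

It follows that the event $\mathcal E=\{\|\hat\mu\|_2\le u\sqrt k/4\}$ has $P^n(\mathcal E)\le4e^{-L}$. By (5), $Q^n(\mathcal E)\to0$, uniformly in $S$. Under the null law $\mathcal N(0,I)$, the same guarantee shows that $\mathcal E$ has probability tending to one.

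Running the estimator on the output of Lemma 5 and checking $\mathcal E$ is therefore a polynomial-time test with vanishing errors. Since $\gamma>2a$, this contradicts A.4.

***Part (ii).*** Suppose that an efficient estimator attains $e_n=n^{-\nu}(kL)^{2/3}/n$ on $\mathcal P_2$. Take
$$N=\lceil(kL)^{2/3}\rceil,\qquad K=\lfloor N^{(1-\nu)/2}\rfloor,\qquad\varepsilon=\frac{L}{N\log^2n},\qquad\pi=\frac{N}{2n}.$$
The conditions on $a$ and $b$ give $\sqrt N\le L\le N\le n$. Hence Lemma 5 applies and $K/\varepsilon\le n$. The largest permitted $u$ satisfies $ku^2\asymp N^{-\nu/2}/\log^6n$. Thus $ku^2\le1$ and $e_n=o(\pi ku^2)$.

Form $n$ observations as follows. Independently with probability $\pi$, an observation is the next unused vector from Lemma 5, multiplied by $\pi^{-1/2}$. Otherwise it is zero. The $N$ vectors suffice with probability $1-o(1)$. Under the null, the resulting law has mean zero and covariance $I$.

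In the planted case, write the resulting law as $(1-\pi\alpha)Q_0'+\pi\alpha Q_1'$, where $\alpha\le\varepsilon$ is the probability that $J\ge1$. Here $Q_1'$ is the rescaled law (4) given $J\ge1$, and
$$Q_0'=(1-\pi')\delta_0+\pi'\,\mathcal N(\pi^{-1/2}u1_S,\ \pi^{-1}I),\qquad\pi'=\frac{\pi(1-\alpha)}{1-\pi\alpha}\in[\pi/2,\pi].$$
In any unit direction, the second moment is at most $1+ku^2\le2$ under $Q_0'$. Under $Q_1'$ it is at most $\pi^{-1}(1+n^2)\le n^4$.

Set $P=(1-n^{-4})Q_0'+n^{-4}Q_1'$. Its covariance is at most $3I$, and its mean is $\pi^{-1/2}u\{\pi'+O(n^{-3})\}1_S$. This mean is $k$-sparse and has norm at least $u\sqrt{\pi k}/4$.

Apply (5) with $\pi\varepsilon$ in place of $\varepsilon$, noting that $\pi\varepsilon n=L/(2\log^2n)$. As in Part (i), comparing $\|\hat\mu\|_2$ with $u\sqrt{\pi k}/8$ gives a test that contradicts A.4. $\square$

### Proof of Theorem 4

Suppose that an efficient estimator attains $e_n=n^{-\nu}\min\{1,kL/n^{3/2}\}$. Use the parameters (6), and set
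$$u^2=\min\Big\{\frac{\varepsilon K}{n\log^4n},\ \frac{\log^2n}{k}\Big\},\qquad\omega=\frac{u}{\log n}1_S.$$
Then $\|\omega\|_2\le1$ and $e_n=o(\|\omega\|_2^2)$.

Let $V_1,\dots,V_n$ be the output of Lemma 5. Draw independent $y_i\sim\mathcal N(0,1)$ and $G_i\sim\mathcal N(0,I)$. With probability $1-o(1)$ all $|y_i|\le\log n$, and we put
$$x_i=\frac{y_i}{\log n}V_i+\sqrt{1-\frac{y_i^2}{\log^2n}}\;G_i.$$
Up to total variation $o(1)$, the pairs $(x_i,y_i)$ are i.i.d. Under the null, $x$ and $y$ are independent and standard normal, which is a model with $\beta=0$. In the planted case, their law $Q$ is given by
$$x=G+y(1-J/\varepsilon)\omega,$$
with $G$, $y$ and $J$ independent.

Split $Q$ into $Q_0$ and $Q_1$ according to whether $J=0$ or $J\ge1$. Under $Q_0$ we have $x\sim\mathcal N(0,I+\omega\omega^T)$ and $y=\langle\beta,x\rangle+\xi$, where
$$\beta=\frac{\omega}{1+\|\omega\|_2^2},\qquad\xi\sim\mathcal N(0,s^2),\qquad s^2=\frac1{1+\|\omega\|_2^2},$$
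and $\xi$ is independent of $x$.

Let $v_0=\omega/\|\omega\|_2$, $W=n^2$ and $\eta=W^{-8}$. Define $P$ to be the linear model with the same $\beta$ and with independent
$$\begin{aligned}x&\sim(1-\eta)\,\mathcal N(0,I+\omega\omega^T)+\eta\,\mathcal N\big(0,I+(W^2-1)v_0v_0^T\big),\\ \xi&\sim(1-\eta)\,\mathcal N(0,s^2)+\eta\,\mathcal N(0,W^2).\end{aligned}$$
We have $E\,xx^T\succeq I$. The eighth moments of $\xi$ and of every unit projection of $x$ are at most $105(2^4+1)<6^8$. Thus $P$ satisfies A.3 with the stated parameters.

It remains to show that $P$ dominates an inverse polynomial multiple of $Q_1$. In every component of $P$ and $Q$, the part of $x$ orthogonal to $v_0$ is standard normal and independent of the pair
$$\big(\langle v_0,x\rangle,\ y-\langle\beta,x\rangle\big).$$
Under $Q$ given $J$, this pair is obtained from the standard normal pair $(\langle v_0,G\rangle,y)$ by two shears, with coefficients at most $n$ and $1$ in magnitude. Its covariance $\Gamma_J$ therefore has determinant one and satisfies $\Gamma_J\preceq W^2I_2$.

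Under $P$, both wide components are selected with probability $\eta^2$. The pair then has law $\mathcal N(0,W^2I_2)$, whose density is everywhere at least $W^{-2}$ times that of $\mathcal N(0,\Gamma_J)$. Averaging over $J\ge1$ gives
$$P\ge(1-\eta)^2Q_0+\eta^2W^{-2}Q_1\ge(1-\varepsilon)Q_0+n^{-36}Q_1.$$

Since $\|\beta\|_2\ge\|\omega\|_2/2$, the event $\{\|\hat\beta\|_2\le\|\omega\|_2/4\}$ has probability at most $4e^{-L}$ under $P^n$. By (5), its probability tends to zero in the planted case, while it tends to one under the null. The threshold does not depend on $S$, so this is a polynomial-time test that contradicts A.4. $\square$
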